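# An Exponential Gap Between Triggered and Scheduled Re-Solving in Quantity-Based Network Revenue Management

Claude

*Autonomous unpublished manuscript*

We consider network revenue management over a horizon of length $k$, when each customer class is controlled separately and the controls can be recomputed $M$ times. A re-solve may be triggered by observed demand or scheduled ahead of time. Reiman and Wang proved that one triggered re-solve gives regret $o(\sqrt k)$ and left the comparison with schedules open. We show that schedules can need exponentially more re-solves.

For independent renewal arrivals with finite variance, $M$ triggers give regret $O(k^{1/2^{M+1}})$ in every network. Now suppose that the fluid bid prices are unique and that some class pays more than its aggregated bid price, which is positive. Then, for the worst interarrival law, the best regret with $M$ scheduled re-solves is $k^{1/(M+2)}$ up to logarithmic factors. Bounded regret takes order $\log k$ scheduled re-solves in the worst case, against $O(\log\log k)$ triggers. For the same networks and fixed $M$, we find the exact order of the best scheduled regret under Poisson arrivals and under finite-variance power tails. We also give arrival processes satisfying the assumptions of Reiman and Wang for which one trigger outperforms any prescribed $o(\log k)$ number of scheduled re-solves by a factor $k^{1/4-o(1)}$.

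*Key words:* revenue management; reoptimization; regret; lower bounds; renewal processes

*MSC2020 subject classification:* Primary: 90B05, 60K30; secondary: 60K05, 60F10

## 1. Introduction.

In this paper, we ask how much revenue is lost by deciding ahead of time when to reoptimize an admission policy. A provider sells limited resources to several classes of randomly arriving customers and must accept or refuse each request on arrival. The *regret* of a policy is its expected shortfall from the hindsight optimum, the value of a linear program (LP) that knows total demand.

An airline, for example, may give each itinerary and fare a booking limit and recompute all the limits from time to time. It can do so on dates fixed beforehand. It can also let any class call for new limits when its demand departs from the forecast. We call these re-solves *scheduled* and *triggered*.

Reiman and Wang [12] showed that one triggered re-solve reduces the regret in a problem of size $k$ to $o(\sqrt k)$. Their result covers all independent renewal arrivals with finite variance. At the end of their §4, they argue heuristically that a preset re-solving time should give the same guarantee, and they leave the trade-off between the two designs open. Later upper bounds for light-tailed arrivals are nearly the same for both designs (§2.3), which suggests that the trigger is dispensable.

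Our main contribution is a lower bound showing that it is not. The bound applies when each class is controlled separately between re-solves, even if the provider knows the arrival laws and picks each date at the previous re-solve. It requires unique fluid bid prices and a class with random demand whose aggregated bid price lies strictly between zero and its price.

As a benchmark, we show that $M$ triggers give regret $O(k^{1/2^{M+1}})$ for all independent finite-variance renewal arrivals. Hence $\lceil\log_2\log_2k\rceil$ triggers give bounded regret. Under the conditions just stated, schedules compare as follows.

(i) *Finite variance.* For the worst law, the best regret with $M$ scheduled re-solves is $k^{1/(M+2)}$, up to a factor $O(\log^2k)$. Matching the guarantee of $M$ triggers therefore takes exactly $2^{M+1}-2$ scheduled re-solves. Order $\log k$ of them are necessary and sufficient to guarantee bounded regret (Theorem 5.1).

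(ii) *Lighter tails.* For fixed $M$ and finite third moments, which includes Poisson arrivals, the best scheduled regret has exact order $k^{1/2^{M+1}}(\log k)^{1/2-1/2^{M+1}}$. For tails of order $x^{-p}$ with $p>2$, the power of $k$ is larger precisely when $p<3-2^{-M}$ (Theorem 5.2).

(iii) *General arrivals.* Under the arrival assumptions of [12], the guarantee $o(\sqrt k)$ for a fixed number of scheduled re-solves cannot be improved. This is so even for processes on which one trigger gives $O(k^{1/4})$ (Theorem 5.3).

The gap comes from rare lulls in demand. A schedule must spend a re-solve at every time scale where a lull could be costly. A trigger spends one only when a lull occurs.

We give the model and review the literature in §2. We prove the lower bound in §3, analyze a policy in §4, and compare the two designs in §5. Three probabilistic lemmas are proved in the appendix.

## 2. Model formulation and previous work.

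### 2.1. Notation, model, and regret.

There are $J$ classes and $L$ resources. A class $j$ customer pays $r_j>0$ and uses $a_{lj}\ge0$ units of resource $l$. The matrix $A=(a_{lj})$ has columns $A_j$. In problem $k\ge2$, the horizon is $(0,k]$ and the capacity vector is $kC$, where $C>0$. This is the scaling of [12] with time stretched by $k$.

Class $j$ arrivals form a counting process $\Lambda_j$ with unit jumps and nominal rate $\lambda_j>0$. Simultaneous arrivals of different classes are handled in index order. We measure time by the *time to go* $s$, and put
$$N(s)=\Lambda(k)-\Lambda(k-s),\qquad D(s)=N(s)-\lambda s,\qquad 0\le s\le k.$$
We write $\|\cdot\|$ for the maximum norm and $E[X;B]$ for $E[X1_B]$. Let
$$V(b,d)=\max\{r\cdot y\mid Ay\le b,\ 0\le y\le d\}.\tag{1}$$
The random variable $\mathrm{Loss}$ is $V(kC,N(k))$ minus the revenue of the policy. The regret is $E[\mathrm{Loss}]$.

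We use two facts about (1). First, by duality,
$$V(b,d)=\min_{\mu\ge0}g(\mu;b,d),\qquad g(\mu;b,d)=\mu\cdot b+\sum_jd_j(r_j-\mu\cdot A_j)^+,\tag{2}$$
and a minimizer can always be found in a finite set that does not depend on $(b,d)$.

Second, there is an $\alpha\ge1$, depending only on $A$, with the following property (Schrijver [13], Theorem 10.5). If $y$ is optimal for $V(b,d)$ and $d'\ge0$, then some optimal $y'$ for $V(b,d')$ satisfies $\|y-y'\|\le\alpha\|d-d'\|$.

### 2.2. Triggered and scheduled policies.

A policy with $M$ re-solves uses times to go
$$k=t_0\ge t_1\ge\dots\ge t_M\ge t_{M+1}=0.$$
*Stage* $i$ is the time interval $(k-t_i,k-t_{i+1}]$. At the start of a stage, the provider sees the entire history, performs any computation, and installs one rule per class.

The rule for class $j$ may use the clock, the information available at the start of the stage, and the arrivals and sales of class $j$ since then. A customer approved by the rule is served if capacity suffices and is blocked otherwise. All choices may depend on a random seed that is independent of the arrivals. Thinning, partitioned booking limits, and fixed bid prices are rules of this kind.

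The policy is *scheduled* if $t_{i+1}$ is chosen at the start of stage $i$. It is *open-loop* if all the $t_i$ are deterministic. It is *triggered* if any class can end a stage on the basis of its own arrivals.

Let $\mathrm{Sch}_M(k)$ be the infimum of the regret over scheduled policies with $M$ re-solves. All our upper bounds on $\mathrm{Sch}_M(k)$ use open-loop policies.

### 2.3. Previous work.

**2.3.1. Scheduled re-solving.** For Poisson arrivals, Jasin and Kumar [7] obtain bounded loss with $O(\log k)$ re-solves when the LP is nondegenerate. Bumpensanti and Wang [4] remove nondegeneracy and use $O(\log\log k)$ re-solves. For i.i.d. requests, Li, Wang, and Zhang [9] obtain regret $O(k^{(1/2+\epsilon)^{M+1}})$ with $M$ open-loop re-solves. Theorem 5.2 gives the exact order for the Poisson counterpart of this bound. Theorem 5.1 shows that both this bound and the $\log\log k$ count fail under finite variance alone.

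**2.3.2. Adaptive re-solving.** The trigger is due to [12]. As summarized in [9], Jasin and Kumar [7] obtain $O(k^{1/2^{M+1}})$ for fixed $M$ with adaptive times under nondegeneracy. Banerjee and Freund [3] obtain bounded regret with $O(\log\log k)$ re-solves in expectation. Theorem 4.2 has the exponent of [7], but it allows degeneracy, needs only two moments, and has a constant independent of $M$.

**2.3.3. Control after every arrival.** Arlotto and Gurvich [1] and Vera and Banerjee [14] obtain bounded regret by reacting to the joint state after each arrival. Gupta [6] and Li and Zhang [10] give greedy and first-order methods of this kind. Such policies lie outside §2.2, where $M$ counts the occasions on which the classes are coordinated.

**2.3.4. Borrowed ideas.** Our admission rule is a booking-limit form of the one-half threshold of [1], [9], and [14]. Its analysis keeps a hindsight solution attainable, as in [12] and [14]. Looking for an overly long stage is a standard device in lower bounds for batched bandits (Gao et al. [5]). In control theory, Åström and Bernhardsson [2] compare event-based with periodic sampling. We know of no earlier separation of triggers from schedules in revenue management.

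## 3. The asymptotic framework and a lower bound.

### 3.1. Assumptions.

The symbols $K$ and $c$ denote positive constants that may change from line to line. They may depend on the network and the interarrival laws. They do not depend on $k$ or the policy, and they depend on $M$ only where $M$ is declared fixed.

**Assumption 3.1.** *The $\Lambda_j$ are independent renewal processes. The interarrival time $\xi_j$ of class $j$ is positive and has mean $1/\lambda_j$ and finite variance.*

Let $\lambda_{\min}=\min_j\lambda_j$ and $\gamma=\lambda_{\min}/(16\alpha)$. Define
$$w(\epsilon)=\sup_{0\le s\le k}\bigl(\|D(s)\|-\epsilon s\bigr),\qquad W=1+w(\gamma).$$
On every sample path,
$$\|D(s)\|+1\le\gamma s+W,\qquad0\le s\le k.\tag{3}$$

**Lemma 3.1.** *Under Assumption 3.1, $E[w(\epsilon)]\le K/\epsilon$ for $0<\epsilon\le\lambda_{\min}$.*

The proof is in the appendix. Let $T$ be any random variable with values in $[0,k]$. Using $\|D(T)\|\le w(\epsilon)+\epsilon T$ with $\epsilon=\lambda_{\min}/\sqrt{1+E[T]}$, we get
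$$E\|D(T)\|\le K\sqrt{1+E[T]}.\tag{4}$$

The next assumption is needed only for lower bounds.

**Assumption 3.2.** *The function $g(\cdot\,;C,\lambda)$ has a unique minimizer $\mu^*\ge0$. Some class, labeled class 1, satisfies $0<\mu^*\cdot A_1<r_1$.*

Uniqueness holds for all $C$ outside finitely many hyperplanes. The two-class example in §3.2 of [12] satisfies the assumption with $\mu^*=r_2$.

Given uniqueness and Assumption 3.1, the second condition excludes only networks that need no re-solving. To see this, suppose that no class satisfies it. Strict complementarity gives an optimal $y$ for $V(C,\lambda)$ that leaves slack wherever $\mu_l^*=0$ and has $y_j<\lambda_j$ whenever $r_j\le\mu^*\cdot A_j$. Give these classes the booking limits $\lfloor ky_j\rfloor$. The other classes use only slack resources, so they can have limits $\lfloor k(\lambda_j+\epsilon)\rfloor$ for a small $\epsilon>0$. Comparing the revenue with $g(\mu^*;kC,N(k))$ gives $\mathrm{Loss}\le K(1+w(\epsilon))$.

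### 3.2. Analysis of scheduled policies.

The following theorem shows that a scheduled policy with small regret cannot have a stage that is much longer than the time left after it. In (5), the first term reflects Gaussian fluctuations and the second reflects a single lull.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, with $\operatorname{Var}\xi_1>0$. There is a constant $K_0\ge2$ with the following property. If a scheduled policy with $M$ re-solves has regret $R-1$, then there are numbers*
$$R=x_0\le x_1\le\dots\le x_{M+1}=k+R$$
*such that*
$$\sum_{m:\ x_{m+1}\ge K_0x_m}\left[\sqrt{x_{m+1}}\exp\left(-\frac{K_0x_m^2}{x_{m+1}}\right)+x_m\min\bigl\{1,\ x_{m+1}P(\xi_1>K_0x_m)\bigr\}\right]\le K_0R.\tag{5}$$

The proof uses two lemmas. The first shows that a good policy implicitly forecasts class 1 demand in every stage. The second limits the accuracy of any such forecast.

By (2) and uniqueness, there is an $\eta\in(0,\lambda_{\min}]$ such that $\mu^*$ minimizes $g(\cdot\,;C,d)$ whenever $\|d-\lambda\|\le\eta$. Put
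$$Y=\mathrm{Loss}+W+w(\eta/2).$$
Let $X_i$ be the number of class 1 arrivals in stage $i$.

**Lemma 3.2.** *Let Assumption 3.2 hold. For every scheduled policy, arrival path, and stage $i$, there is a number $Z_i$ such that*
$$|X_i-Z_i|\le K_1(t_{i+1}+Y).\tag{6}$$
*The number $Z_i$ is determined by the seed, the history up to the start of the stage, and the arrivals of classes $j\ne1$. The constant $K_1$ depends only on $A,r,C,\lambda$.*

**Proof.** Number the resources so that $\mu_1^*a_{11}>0$. Let $Q$ be the final unused capacity of resource 1 plus the total number of class 1 customers not served. If $z$ is the vector of total sales, then
$$\begin{aligned}g(\mu^*;kC,N(k))-r\cdot z={}&\mu^*\cdot(kC-Az)+\sum_j(r_j-\mu^*\cdot A_j)^+(N_j(k)-z_j)\\&+\sum_j(\mu^*\cdot A_j-r_j)^+z_j\ \ge\ cQ.\end{aligned}$$
The left side equals $\mathrm{Loss}$ if $\|D(k)\|\le\eta k$. Otherwise it exceeds $\mathrm{Loss}$ by at most $K\|D(k)\|\le2Kw(\eta/2)$, because $g$ is Lipschitz in $d$ uniformly in $\mu$. Hence $Q\le KY$.

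Now run a *shadow system* during stage $i$, with the same initial state and the same rules. In it, class 1 arrivals are removed and every resource used by class 1 is unlimited. Let $U_i$ and $U_i'$ be the amounts of resource 1 sold to classes $j\ne1$ during the stage, in the shadow and real systems respectively. Let $q_i$ be the real stock of resource 1 at time $k-t_i$. Define
$$Z_i=(q_i-U_i)/a_{11}.$$
This number has the stated dependence. The balance equation for resource 1 gives
$$a_{11}|X_i-Z_i|\le q_{i+1}+a_{11}Q+|U_i-U_i'|.$$
By (3), $q_{i+1}\le Q+K\|N(t_{i+1})\|\le K(t_{i+1}+Y)$. It remains to show that $|U_i-U_i'|\le KY$.

The two systems treat classes $j\ne1$ identically until a customer of one of these classes is blocked for lack of a resource used by class 1. If this does not happen in the stage, then $U_i=U_i'$.

Otherwise, let $\sigma$ be the time to go when it first happens. The blocking resource has fewer than $\max_{l,j}a_{lj}$ units left, so at most $K$ further class 1 customers are served. Therefore
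$$(\lambda_1-\gamma)\sigma-W\le N_1(\sigma)\le Q+K,$$
which gives $\sigma\le KY$. Thus $|U_i-U_i'|\le K(1+\|N(\sigma)\|)\le KY$. □

**Lemma 3.3.** *Let Assumption 3.1 hold, with $\operatorname{Var}\xi_1>0$. There is a $K_2\ge1$ such that, for all $b\ge1$, $u\ge K_2b$, and real $z$,*
$$E\bigl[|\Lambda_1(u)-z|;\ |\Lambda_1(u)-z|>b\bigr]\ge F(u,b),$$
*where*
$$F(u,b)=\frac1{K_2}\Bigl[\sqrt u\exp(-K_2b^2/u)+b\min\{1,\ uP(\xi_1>K_2b)\}\Bigr].$$

The proof is in the appendix. Note that $F$ is increasing in $u$.

**Proof of Theorem 3.1.** By Lemma 3.1, $E[Y]\le KR$. The event $G=\{Y\le2E[Y]\}$ has probability at least $1/2$. Put $b_i=\kappa(t_{i+1}+R)$, with a constant $\kappa\ge1$ large enough that
$$b_i\ge2K_1(t_{i+1}+E[Y]),\qquad b_i>32E[Y]/\lambda_1.\tag{7}$$
Let $\Delta_i=|X_i-Z_i|$, and call stage $i$ a *miss* if $\Delta_i>b_i$. By (6) and (7), there is no miss on $G$, and every miss satisfies
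$$\Delta_i\le2K_1Y.\tag{8}$$

Call stage $i$ *long* if $t_i\ge4K_2b_i$. A long stage has $t_{i+1}\le t_i/4$. Let $\chi_i$ be the time from the start of stage $i$ to the next class 1 arrival.

If $\chi_i>t_i/4$, then $N_1(t_i)=N_1(3t_i/4)$. By (3), this gives $\lambda_1t_i/4\le2\gamma t_i+2W$, and hence $t_i\le16W/\lambda_1$. It follows from (7) that, on $G$, every long stage has $\chi_i\le t_i/4$.

Let $B_i$ be the event that stage $i$ is long, $\chi_i\le t_i/4$, and no earlier stage is a miss. Let $\mathcal G_n$ be generated by the seed, all arrivals of classes $j\ne1$, and the first $n$ interarrival times of class 1. It determines the run up to the $n$th class 1 arrival.

The index $n_i$ of the first class 1 arrival after time $k-t_i$ is therefore a stopping time. Because the policy is scheduled, $t_i,t_{i+1},\chi_i,Z_i$, and $B_i$ are all $\mathcal G_{n_i}$-measurable. On $B_i$, the conditional law of $X_i$ given $\mathcal G_{n_i}$ is that of $1+\Lambda_1(u)$, evaluated at
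$$u=t_i-t_{i+1}-\chi_i\ge t_i/2.$$
Lemma 3.3 now gives
$$E[\Delta_i;\ B_i,\ \Delta_i>b_i]\ge E[F(t_i/2,b_i);\ B_i].$$

The events on the left are disjoint, since each identifies the first miss. Summing over $i$ and using (8),
$$2K_1E[Y]\ge E\Bigl[\sum_{i\text{ long}}F(t_i/2,b_i);\ G\Bigr].$$
Hence some sample path in $G$ satisfies $\sum_{i\text{ long}}F(t_i/2,b_i)\le4K_1E[Y]\le KR$.

On that path, set $x_m=t_{M+1-m}+R$. Suppose that $K_0\ge8K_2\kappa$ and $x_{m+1}\ge K_0x_m$. Then stage $i=M-m$ has $t_i\ge x_{m+1}/2$ and $b_i=\kappa x_m$. It is therefore long and contributes at least $F(x_{m+1}/4,\kappa x_m)$. Taking $K_0$ large enough gives (5). □

Let $\mathcal M$ be the set of $m$ with $x_{m+1}\ge K_0x_m$ and $x_m>K_0R$.

**Corollary 3.1.** *The numbers in Theorem 3.1 satisfy*
$$x_{m+1}\le Kx_m^2,\tag{9}$$
$$x_{m+1}\le K\max\{x_m,\ R^3,\ x_m^2/\log R\}\quad\text{if }R>1,\tag{10}$$
$$\sum_{m\in\mathcal M}x_mx_{m+1}P(\xi_1>K_0x_m)\le K_0R,\qquad x_{m+1}\le KRx_m\ \text{ for }m\notin\mathcal M.\tag{11}$$

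**Proof.** If $x_{m+1}\ge K_0x_m^2$, then (5) gives $\sqrt{x_{m+1}}\le3K_0R\le3K_0x_m$. This proves (9).

If $x_{m+1}\ge\max\{K_0x_m,(K_0R)^3\}$, then (5) gives $\exp(-K_0x_m^2/x_{m+1})\le R^{-1/2}$. This proves (10).

For $m\in\mathcal M$, the minimum in (5) cannot equal 1, which gives the first part of (11). The second part follows from the definition of $\mathcal M$ and (9). □

## 4. A policy with moving booking limits.

In this section, the capacities are arbitrary and the constants do not depend on them.

### 4.1. Policy description.

The policy uses only the mean arrival rates and has three elements.

(i) **Optimization.** At the start of stage $i$, find an optimal solution $y$ of (1) with the remaining capacity and demand $\lambda t_i$.

(ii) **Moving booking limits.** Let $z_j$ count the class $j$ customers accepted so far in the stage. Accept a class $j$ customer arriving at time to go $s$ if and only if
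$$z_j+1\le y_j-\lambda_js/2.\tag{12}$$
Since $z\le y$, no customer is ever blocked.

(iii) **Timing.** In the open-loop version, the $t_i$ are given. In the triggered version, stage $i<M$ ends as soon as some class $j$ satisfies
$$|N_j(t_i)-N_j(s)-\lambda_j(t_i-s)|\ge2\gamma s.\tag{13}$$
The left side involves only the class $j$ arrivals already seen in the stage. Let $\mathrm{Trg}_M(k)$ be the regret of the triggered version.

### 4.2. Properties of the policy.

We begin with a bound that holds for either version.

**Theorem 4.1.** *For every arrival path and every choice of re-solving times,*
$$\mathrm{Loss}\le K\Bigl(W+\max_{0\le i\le M}\|D(t_i)\|\,1\{\|D(t_i)\|>4\gamma t_{i+1}\}\Bigr).\tag{14}$$

**Proof.** Call a decision in stage $i$ at time to go $s$ *safe* if
$$\lambda_{\min}s/2\ge\alpha\|D(t_i)\|+\|D(s)\|+1.$$
Let $\bar y$ solve (1) with the capacity left at the start of the stage and the true demand $N(t_i)$. Choose it so that $\|\bar y-y\|\le\alpha\|D(t_i)\|$.

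We claim that safe decisions preserve the inequalities
$$z_j\le\bar y_j\le z_j+(\text{number of class $j$ arrivals not yet processed}).\tag{15}$$
They hold at the start of the stage. An acceptance leaves the right side unchanged, and (12) and safety give $z_j+1\le\bar y_j$. At a rejection,
$$\bar y_j<z_j+1+\lambda_js/2+\alpha\|D(t_i)\|\le z_j+\lambda_js-\|D(s)\|\le z_j+N_j(s).$$
This proves the claim.

While (15) holds, $\bar y-z$ is feasible for the remaining capacity and the unprocessed arrivals. By induction over the stages, the revenue collected plus the hindsight value of what remains is at least $V(kC,N(k))$ until the first unsafe decision. If there is no unsafe decision, the loss is zero.

Otherwise, suppose that the first one occurs in stage $i$ at time to go $\sigma\ge t_{i+1}$. Then
$$\mathrm{Loss}\le\sum_jr_j(N_j(\sigma)+1)\le K(\sigma+W).$$
Since the decision is unsafe and $\lambda_{\min}/2=8\alpha\gamma$, inequality (3) gives $7\gamma\sigma<\|D(t_i)\|+W$. If $\|D(t_i)\|\le4\gamma t_{i+1}$, this implies $3\gamma\sigma<W$. In either case (14) follows. □

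**Theorem 4.2.** *Under Assumption 3.1, for all $M\ge0$ and $k\ge2$,*
$$\mathrm{Trg}_M(k)\le Kk^{1/2^{M+1}}.$$
*In particular, $\lceil\log_2\log_2k\rceil$ triggers give bounded regret.*

**Proof.** Arrival paths are right-continuous with unit jumps. For $i<M$, the trigger (13) therefore gives
$$2\gamma t_{i+1}\le\|D(t_i)-D(t_{i+1})\|\le2\gamma t_{i+1}+1.$$
The right inequality and (3) give $\|D(t_i)\|\le3\gamma t_{i+1}+W$. So if $\|D(t_i)\|>4\gamma t_{i+1}$, then $\|D(t_i)\|\le4W$. Using this in (14), and combining the left inequality with (3), we obtain
$$\mathrm{Loss}\le K(W+\|D(t_M)\|),\qquad\gamma t_{i+1}\le\|D(t_i)\|+W.\tag{16}$$

Let $u_i=1+E[t_i]$. By (4), (16), and Lemma 3.1, $u_{i+1}\le K\sqrt{u_i}$ for a single constant $K\ge1$. Hence $u_M\le K^2(1+k)^{1/2^M}$. One more application of (4) completes the proof. □

Thus, under Assumption 3.1, the optimal online revenue is within a constant of the hindsight optimum. Our lower bounds for renewal arrivals therefore also hold against the optimal online policy, up to that constant.

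## 5. Triggers versus schedules.

### 5.1. Finite variance.

**Theorem 5.1.** *Let Assumption 3.1 hold.*

(i) *For all $M\ge0$ and $k\ge2$, $\mathrm{Sch}_M(k)\le Kk^{1/(M+2)}$. In particular, $\lceil\log k\rceil$ scheduled re-solves give bounded regret.*

*Suppose that Assumption 3.2 also holds.*

(ii) *There is a law for $\xi_1$, with mean $1/\lambda_1$ and finite variance, such that for all $M\ge0$ and $k\ge2$,*
$$1+\mathrm{Sch}_M(k)\ge\frac{c\,k^{1/(M+2)}}{\log^2k}.$$

(iii) *For every sequence $M_k=o(\log k)$, there is a law for $\xi_1$, with mean $1/\lambda_1$ and finite variance, such that $\mathrm{Sch}_{M_k}(k)$ is unbounded.*

**Proof.** (i) Let $\rho=k^{1/(M+2)}$ and $t_i=\rho^{M+2-i}$ for $i\le M$. If $i<M$ and $\|D(t_i)\|>4\gamma t_i/\rho$, then $\|D(t_i)\|\le2w(2\gamma/\rho)$. By (14),
$$\mathrm{Loss}\le K\bigl(W+w(2\gamma/\rho)+\|D(\rho^2)\|\bigr).\tag{17}$$
By Lemma 3.1 and (4), the expectation is at most $K\rho$.

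(ii) Choose a law with the given mean whose tail has order $(x\log x)^{-2}$ for $x\ge2$. Its variance is finite. Consider a scheduled policy with regret $R-1$. We may assume that $R\le k$.

By (11), $x_{m+1}\le KRx_m\log^2k$ for every $m$. Multiplying these inequalities gives $k\le(KR\log^2k)^{M+2}$, as required.

(iii) For $n\ge1$, choose $k_n$ so that $\ell_n=(\log k_n)/(M_{k_n}+1)\ge n$. Define a random variable $\zeta\ge1$ by
$$P(\zeta>x)=\frac1{x^2}\sum_{n\ge1}\frac{1\{x<k_n^2\}}{2^n\log k_n},\qquad x\ge1.$$
Then $E[\zeta^2]=5$. Let $\xi_1=\zeta/(\lambda_1E[\zeta])$.

Suppose that $1+\mathrm{Sch}_{M_k}(k)<\bar R$ for all $k$. Take $k=k_n$ with $n$ large, and apply Theorem 3.1 to a policy with $R\le\bar R$. For $1\le x\le k+\bar R$,
$$P(\xi_1>K_0x)\ge\frac{c}{2^nx^2\log k}.$$
By (11), the arithmetic mean of the $M_k+1$ ratios $x_{m+1}/x_m$ is at most $K\bar R(2^n\ell_n+1)$. Their geometric mean is at least $\exp(\ell_n)/\bar R$. Since $\ell_n\ge n$, it follows that
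$$\exp(\ell_n)\le K\bar R^2(2^{\ell_n}\ell_n+1).$$
This is false for large $n$. □

Fix $M$ and $M'$. By (i) and (ii), $M'$ scheduled re-solves match the rate in Theorem 4.2 for all finite-variance laws if and only if $M'\ge2^{M+1}-2$. For example, matching four triggers takes thirty scheduled re-solves.

### 5.2. Poisson arrivals and power tails.

For $2<p\le3$, put $(e_0,f_0)=(2,0)$ and
$$(e_{m+1},f_{m+1})=\begin{cases}(2e_m,\ 2f_m+1)&\text{if }(3-p)e_m\le1,\\ \bigl((p-1)e_m+1,\ (p-1)f_m\bigr)&\text{otherwise.}\end{cases}$$

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold, with $\operatorname{Var}\xi_1>0$. Let $2<p\le3$, and suppose that $P(\xi_j>x)=O(x^{-p})$ for every $j$. If $p<3$, suppose also that $P(\xi_1>x)\ge cx^{-p}$ for $x\ge1$.*

(i) *For each fixed $M$, as $k\to\infty$,*
$$\mathrm{Sch}_M(k)=\Theta\Bigl(\bigl(k(\log k)^{f_M}\bigr)^{1/e_M}\Bigr).$$

(ii) *If $p<3$, then $\log\log k/\log(p-1)$ scheduled re-solves are necessary and sufficient for bounded regret, up to an additive constant.*

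The case $p=3$ includes Poisson arrivals and gives $e_M=2^{M+1}$ and $f_M=2^M-1$. In general, $e_M<2^{M+1}$ exactly when $p<3-2^{-M}$.

With one re-solve, as in [12], the best scheduled regret has order $(k\log k)^{1/4}$ for $p\ge5/2$ and order $k^{1/(2p-1)}$ for $p<5/2$. One trigger gives $O(k^{1/4})$ in both cases.

The upper bounds use the following lemma, which is proved in the appendix.

**Lemma 5.1.** *Let Assumption 3.1 hold, with $P(\xi_j>x)=O(x^{-p})$ for every $j$ and $2<p\le3$. For $1\le t\le k$ and $b>0$,*
$$E\bigl[\|D(t)\|;\ \|D(t)\|>b\bigr]\le K(t+b)b^{1-p}+K\sqrt t\exp\bigl(-b^2/(Kt)\bigr).$$

**Proof of Theorem 5.2.** Put $h_m(R)=R^{e_m}/(\log R)^{f_m}$. For fixed $m$ and large $R$, we have $h_m\ge R^2$ and
$$h_{m+1}=\min\{h_m^2/\log R,\ Rh_m^{p-1}\}.$$
When $p=3$, the minimum is the first term.

*Lower bounds.* Apply Theorem 3.1. If $p<3$, then (11) gives
$$x_{m+1}\le KRx_m^{p-1}\quad\text{for all }m.\tag{18}$$
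For fixed $M$, (9) shows that $R\ge ck^{1/2^{M+1}}$ and that $x_1\le Kh_0(R)$. Induction using (10), and also (18) when $p<3$, gives $x_{m+1}\le Kh_m(R)$ for $m\le M$. Thus $k\le Kh_M(R)$. Since $\log R\ge c\log k$ for large $k$, the lower bound in (i) follows.

If instead $R$ is bounded and $p<3$, take logarithms in (18) and iterate. This gives $\log k=O((p-1)^M)$, which is the necessity in (ii).

*Upper bounds.* Take any numbers $1\le v_0\le\dots\le v_M$ with $v_M\ge k$, and use the schedule $t_i=\min\{k,v_{M-i}\}$. By (14), (4), and Lemma 5.1, the regret is at most
$$K\sqrt{v_0}+K\sum_{m=0}^{M-1}\left[v_{m+1}v_m^{1-p}+\sqrt{v_{m+1}}\exp\left(-\frac{cv_m^2}{v_{m+1}}\right)\right].\tag{19}$$

For (i), fix a constant $B$ and put
$$v_0=R^2,\qquad v_{m+1}=\min\{v_m^2/(B\log R),\ Rv_m^{p-1}\}.$$
Then $v_m=\Theta(h_m(R))$ as $R\to\infty$. By continuity, for large $k$ we can choose a large $R$ with $v_M=k$.

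In each summand of (19), the first term is at most $R$ and the second is at most $R^{2^M-cB}$. Taking $B\ge2^M/c$ gives regret $O(R)$, which is the stated order.

For (ii), take $v_m=\exp((p-1)^m+m)$. Then
$$v_{m+1}v_m^{1-p}=\exp(1-(p-2)m),\qquad v_m^2/v_{m+1}\ge\exp\bigl((3-p)(p-1)^m-1\bigr).$$
So (19) is bounded uniformly in $M$. Finally, $v_M\ge k$ once $(p-1)^M\ge\log k$. □

### 5.3. General arrivals.

Reiman and Wang allow the arrival process to depend on $k$. On our time scale, their two assumptions amount to the following condition.

**Condition (RW).** *On a suitable probability space, $\Lambda(u)-\lambda u$ differs from a driftless Brownian motion with fixed covariance by an error whose supremum norm over $[0,k]$ has expectation $o(\sqrt k)$.*

Poisson arrivals satisfy (RW) by Lemma 3.1 of [12]. Under (RW), the bounds in our Lemma 3.1 and in (4) hold with an added term $o(\sqrt k)$. So (17) gives $\mathrm{Sch}_1(k)=o(\sqrt k)$, confirming that one preset re-solve can be optimal on the diffusion scale. No better rate can be guaranteed.

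**Theorem 5.3.** *Let Assumption 3.2 hold, and let $\delta_k\to0$ with $\delta_k\ge k^{-1/2}$ for large $k$. There are arrival processes satisfying (RW) such that, for all large $k$ and all $M\ge0$,*
$$\mathrm{Trg}_1(k)\le Kk^{1/4},\qquad\mathrm{Sch}_M(k)\ge(c\delta_k)^{2M+1}\sqrt k-K.$$

Given any $\epsilon_k\to0$, a sufficiently slowly vanishing $\delta_k$ makes $\mathrm{Sch}_M(k)\ge\epsilon_k\sqrt k$ for every fixed $M$ and all large $k$. Given $M_k=o(\log k)$, the choice $\delta_k=\exp\bigl(-\sqrt{(\log k)/(M_k+1)}\bigr)$ gives $\mathrm{Sch}_{M_k}(k)\ge k^{1/2-o(1)}$.

**Proof.** Write $\delta=\delta_k$, and take $k\ge4$ large enough that $\delta\le1/2$. Start from independent Poisson processes with rates $\lambda_j$, and mark their quantities by $^\circ$.

Independently, draw $T$ uniformly from $(0,k)$ and a Bernoulli variable $I$ with mean $k^{-1/2}$. If $I=1$, delete the class 1 arrivals whose time to go lies in $[(1-\delta)T,T)$. The expected number deleted is $\lambda_1\delta\sqrt k/2$, so (RW) holds.

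Let $H(s)=N_1^\circ(s)-N_1(s)$. This vanishes unless $I=1$ and $s>(1-\delta)T\ge T/2$. For every $\epsilon>0$,
$$H(s)\le\lambda_1\delta T+2\epsilon\min\{s,T\}+2w^\circ(\epsilon).\tag{20}$$
It follows that $w(4\epsilon)\le3w^\circ(\epsilon)$ for fixed $\epsilon$ and large $k$. Hence $E[W]\le K$ and $E[Y]\le E[\mathrm{Loss}]+K$.

*One trigger.* The inequalities (16) hold on every path. They give $E[t_1]\le K\sqrt k$, so $E\|D^\circ(t_1)\|\le Kk^{1/4}$ by (4). It remains to bound $E[H(t_1)]$.

Put $\Phi=1+\|D^\circ(k)\|+w^\circ(\gamma/16)$. Suppose that $H(t_1)>0$. For large $k$, (16) and (20) with $\epsilon=\gamma/16$ give
$$\gamma T/2\le\gamma t_1\le\|D^\circ(k)\|+H(k)+W\le\gamma T/4+K\Phi.$$
So $T\le K\Phi$, and (20) gives $H(t_1)\le KI\Phi$. Since $I$ and $\Phi$ are independent, $E[I\Phi]\le K$. This proves the first claim.

*Schedules.* Run a scheduled policy twice with the same seed, the same Poisson paths, and the same $T$. Use $I=0$ in the first run and $I=1$ in the second. Let $Y^0$ and $Y^1$ be the two values of $Y$. Then
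$$E[Y]\ge k^{-1/2}E[Y^0+Y^1].\tag{21}$$

Put $\theta=\delta\min\{1/2,\lambda_1/(16K_1)\}$. In the first run, let $i$ be the first stage with $t_{i+1}\le\theta t_i$. It exists because $t_{M+1}=0$, and it satisfies $t_i\ge\theta^Mk$. This run is independent of $T$. So the event $\{t_i/2<T<t_i\}$ has probability at least $\theta^M/2$.

On that event, the two runs agree up to the start of stage $i$. They therefore have the same $t_{i+1}$ and $Z_i$. All deleted arrivals fall within the stage, so the two values of $X_i$ differ by the number deleted. With $\epsilon=\lambda_{\min}\delta/4$, this number is at least
$$\lambda_1\delta T-2\epsilon T-2w^\circ(\epsilon)\ge\lambda_1\delta t_i/4-2w^\circ(\epsilon).$$
By (6), applied to both runs, it is at most $K_1(2\theta t_i+Y^0+Y^1)$. Hence, on the event,
$$K_1(Y^0+Y^1)+2w^\circ(\epsilon)\ge\lambda_1\delta t_i/8\ge2K_1\theta^{M+1}k.$$
Taking expectations gives $E[Y^0+Y^1]\ge\theta^{2M+1}k-K/\delta$. The second claim follows from (21) and $\delta\ge k^{-1/2}$. □

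## Appendix.

In each proof we treat one class and drop its index. Let $S_n$ be its $n$th arrival time, with $S_0=0$. Put $\bar S_n=\lambda S_n-n$, a centered random walk with step variance $\sigma^2=\lambda^2\operatorname{Var}\xi$.

**Proof of Lemma 3.1.** We use Kingman's bound [8]: a random walk started at zero, with i.i.d. steps of mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$.

First consider a stationary renewal process whose points in $(0,\infty)$ are $\chi+S_n$, $n\ge0$. Here $\chi$ is independent of $(S_n)$, with density $\lambda P(\xi>x)$ and finite mean $\lambda E[\xi^2]/2$. If $(0,s]$ contains $n$ points, then
$$(\lambda-\epsilon)s-n\le\lambda\chi+\bigl[(\lambda-\epsilon)S_n-n\bigr].$$
If $n\ge1$, then also
$$n-(\lambda+\epsilon)s\le1+\bigl[(n-1)-(\lambda+\epsilon)S_{n-1}\bigr].$$
Both brackets are random walks with drift $-\epsilon/\lambda$ and step variance at most $4\sigma^2$. So the supremum over $s$ of $|n-\lambda s|-\epsilon s$ has expectation at most $K/\epsilon$.

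A two-sided stationary renewal process is invariant in law under reflection. The same bound therefore holds for the supremum $\tilde w$ formed from the counts in the intervals $(k+1-s,k+1]$.

On $\{\chi\le1\}$, the ordinary count $N(s)$ is the number of stationary points in $(k+\chi-s,k+\chi]$. This is the difference of two of the backward counts, with lengths $s+1-\chi$ and $1-\chi$. On this event, therefore,
$$\sup_{s\le k}\bigl(|D(s)|-\epsilon s\bigr)\le2\tilde w+2\epsilon.$$
The event has a fixed positive probability and is independent of the left side. Taking expectations and summing over the classes proves the lemma. □

**Proof of Lemma 3.3.** Let $\Psi$ be the expectation to be bounded. By taking $K_2$ large, we may assume that $u$ is large and $b/u$ is small.

For $0<x\le\lambda u/2$, put $n_+=\lceil\lambda u+x\rceil$ and $n_-=\lfloor\lambda u-x\rfloor$. Both lie in $[\lambda u/4,2\lambda u]$, and
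$$\bar S_{n_+}\le-(x+1)\ \Rightarrow\ \Lambda(u)\ge\lambda u+x,\qquad\bar S_{n_-}\ge x+1\ \Rightarrow\ \Lambda(u)<\lambda u-x.\tag{22}$$

*The Gaussian term.* By the central limit theorem, there are $n_0$ and $q>0$ such that $P(\pm\bar S_h\ge\sqrt h)\ge q$ for all $h\ge n_0$ and both signs.

Take $x=b+\sqrt u$, $y=x+1$, and $n=n_\pm$. Split the $n$ steps as evenly as possible into $B=\lceil2y^2/n\rceil$ blocks. Each block has length at least $n/(2B)\ge n_0$. Since $B\sqrt{n/(2B)}\ge y$, independence gives, for either sign,
$$P(\pm\bar S_n\ge y)\ge q^B\ge c\exp(-Kb^2/u).$$
Use the first implication in (22) if $z\le\lambda u$, and the second otherwise. This gives
$$\Psi\ge c\sqrt u\exp(-Kb^2/u).\tag{23}$$

*The lull term.* If $b\le\sqrt u$, then (23) already gives $\Psi\ge cb$. Suppose that $b>\sqrt u$. The renewal central limit theorem gives $P(\Lambda(u)\ge\lambda u-b)\ge1/2$. So $\Psi\ge b/2$ if $z<\lambda u-2b$.

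For $z\ge\lambda u-2b$, take $x=\kappa b$, where $\kappa\ge3$ and $\kappa^2\ge8\lambda\sigma^2$. Put $y=x+1$ and $n=n_-$, so that $y^2\ge4n\sigma^2$. Let $\pi=P(\lambda\xi-1>2y)$. Chebyshev's inequality gives $n\pi\le1/16$.

For each of the $n$ steps, consider the event that this step exceeds $2y$ and the others sum to at least $-y$. Each such event has probability at least $3\pi/4$. Any two intersect with probability at most $\pi^2$. Hence
$$P(\bar S_n\ge y)\ge\tfrac34n\pi-\tfrac12(n\pi)^2\ge\tfrac12n\pi.$$
On this event, (22) gives $\Lambda(u)<z-b$. In all cases, then,
$$\Psi\ge cb\min\{1,\ uP(\xi>Kb)\}.$$
Averaging this bound with (23) proves the lemma. □

**Proof of Lemma 5.1.** We use the Fuk–Nagaev inequality (Nagaev [11], Corollary 1.8). For i.i.d. centered variables $\zeta_i$ and an absolute constant $K$,
$$P\Bigl(\Bigl|\sum_{i\le n}\zeta_i\Bigr|\ge x\Bigr)\le KnE[\zeta_1^4]x^{-4}+2\exp\left(-\frac{x^2}{KnE[\zeta_1^2]}\right).$$

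For $x\ge1$, replace by zero each step of $\bar S_n$ that exceeds $x$ in absolute value. This changes the sum with probability at most $Knx^{-p}$. The new steps have fourth moment at most $Kx^{4-p}$.

Their sum has mean at most $Knx^{1-p}$ in absolute value. This is at most $x/2$ unless $nx^{-p}\ge c$, in which case the next bound is trivial. Applying the inequality to the centered new steps gives
$$P(|\bar S_n|\ge x)\le Knx^{-p}+2\exp\bigl(-x^2/(Kn)\bigr).$$

Let $u\le t$ and $x\ge2$. If $|\Lambda(u)-\lambda u|>x$, then $|\bar S_n|\ge x-1$ for a positive $n$ equal to one of $\lceil\lambda u\pm x\rceil$. Hence
$$P(|\Lambda(u)-\lambda u|>x)\le K(t+x)x^{-p}+K\exp\bigl(-x^2/(Kt)\bigr).\tag{24}$$
For $x>t$, we have absorbed a term $\exp(-x/K)$ into $Kx^{1-p}$. The bound is trivial for $0<x<2$.

Let $\chi$ be the time from $k-t$ to the next arrival. The expected number of renewals in a unit interval is uniformly bounded. So, for $x\ge1$,
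$$P(\chi>x)\le K\sum_{n\ge0}P(\xi>x+n)\le Kx^{1-p}.$$
Moreover,
$$|D(t)|\le1+\lambda\chi+|\Lambda'(u)-\lambda u|,$$
where $u=(t-\chi)^+$ and $\Lambda'$ is a copy of $\Lambda$ independent of $\chi$.

Thus $P(|D(t)|>x)$ obeys a bound of the form (24). By a union bound over the classes, so does $P(\|D(t)\|>x)$. Substituting this into
$$E\bigl[\|D(t)\|;\ \|D(t)\|>b\bigr]=bP(\|D(t)\|>b)+\int_b^\infty P(\|D(t)\|>x)\,dx$$
proves the lemma. □

## References

[1] Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9** 231–260.

[2] Åström, K. J., B. M. Bernhardsson. 2002. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *Proc. 41st IEEE Conf. Decision and Control.*

[3] Banerjee, S., D. Freund. 2025. Good prophets know when the end is near. *Management Sci.* DOI 10.1287/mnsc.2023.04307.

[4] Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* **66** 2993–3009.

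[5] Gao, Z., Y. Han, Z. Ren, Z. Zhou. 2019. Batched multi-armed bandits problem. *Adv. Neural Inform. Processing Systems* **32**.

[6] Gupta, V. 2024. Greedy algorithm for multiway matching with bounded regret. *Oper. Res.* **72**.

[7] Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* **37** 313–345.

[8] Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

[9] Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

[10] Li, M., J. Zhang. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

[11] Nagaev, S. V. 1979. Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.

[12] Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* **33** 257–282.

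[13] Schrijver, A. 1986. *Theory of Linear and Integer Programming.* Wiley, New York.

[14] Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* **67** 1368–1391.
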